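# Reserved Splitting: The Sharp Threshold for Zero-wait in the Nonpreemptive Multiserver-job Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how small the queueing probability can be made by nonpreemptive scheduling of multiserver jobs. The setting is that of Anselmi and Doncel: $k$ servers, Poisson arrivals, load $\rho$, and a fixed set of classes whose server needs grow by a common factor $f_k=o(k)$. Let $N=k/f_k$ and $\delta=(1-\rho)N$. For arbitrary service times with finite means, we prove that stable nonpreemptive policies can make the queueing probability vanish if and only if $\delta\to\infty$. Earlier zero-queueing guarantees for this model require $\delta\gg\sqrt N$. For $1\ll\delta=O(\sqrt N)$, which includes the Halfin–Whitt regime, the optimal queueing probability has order $1/\delta$. It is attained by Reserved Splitting, a size-oblivious policy built on a static partition of the servers. With finite third moments, this policy also has mean waiting time of order $1/\delta$, the best order for a nonpreemptive size-oblivious policy. Finally, for $1\ll\delta\ll\sqrt N$, with finite third moments and an integrability condition on the hazard rates, we find the exact constant in the optimal queueing probability of such policies.

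**Index Terms.** Multiserver jobs, nonpreemptive scheduling, queueing probability, zero-wait, reservation, asymptotic optimality.

## 1 Introduction

A multiserver job holds several servers at once for the whole of its execution. Such jobs are common in high performance computing and cloud platforms, where interruptions are expensive and running times are poorly known. This motivates policies that are *nonpreemptive* and *size-oblivious*. We ask how heavily a large system can be loaded while almost every job still starts at the moment it arrives.

### 1.1 Existing guarantees and positioning

Anselmi and Doncel [1] consider $k$ servers and a fixed number of classes, with server needs $n_if_k$. Measured in units of $f_k$ servers, the capacity and the spare capacity are

$$N=k/f_k,\qquad \delta=(1-\rho)N .$$

Their policy, Balanced Splitting, dedicates a block of servers to each class and sends overflow to a set of helpers. They prove that the probability $P_{\mathcal H}$ of using the helpers vanishes when $\delta\asymp N$, and is $O(N^{-1/2})$ in the Halfin–Whitt regime $\delta\asymp\sqrt N$.

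The latter bound does not carry over to the queueing probability $P$, because a job may wait and then be recalled to its own block. For example, with one class and First-Come First-Served (FCFS) helpers, Balanced Splitting is an ordinary many-server FCFS queue. With exponential service times, its queueing probability has a positive Halfin–Whitt limit [4]. Our results concern $P$ itself and the mean waiting time $W$; see Table 1.

| Policy | Service times | Regime | Guarantee |
|---|---|---|---|
| FCFS [2] | exponential | $\delta\gg\sqrt N$ | $P\to0$ |
| Balanced Splitting [1] | finite mean | $\delta\asymp\sqrt N$ | $P_{\mathcal H}=O(N^{-1/2})$ |
| **Reserved Splitting** | finite mean | $\delta\to\infty$ | $P=O(1/\delta)$ |
| **Any stable nonpreemptive policy** | finite mean | $\delta=O(\sqrt N)$ | $P\ge c/(1+\delta)$ |
| **Pooled Reservation** | as in Theorem 3 | $1\ll\delta\ll\sqrt N$ | $P\sim p^*/\delta$, optimal if size-oblivious |

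*Table 1. Guarantees for nonpreemptive policies. The bold rows are proved here.*

### 1.2 Reserved Splitting

Under FCFS, a freed server goes to a job that has already waited, so the next arrival waits too. Our policy keeps a band of servers for new arrivals.

> **Reserved Splitting.** Give each class its own block. Start an arriving job whenever its block has room. Start a waiting job only when the occupancy of the block would otherwise fall below a fixed floor.

The floor exceeds the offered load, which drains the backlog. The gap between the floor and the block size protects new arrivals.

### 1.3 Main contribution

- **Achievability (Theorem 1).** Reserved Splitting satisfies nonasymptotic bounds on $P$ and $W$. The bound on $P$ needs only finite mean service times.
- **Impossibility (Theorem 2).** For $\delta=O(\sqrt N)$, no stable nonpreemptive policy improves the order of $P$, even with known job sizes. No size-oblivious one has $W$ of order below $1/\delta$.
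- **Exact constant (Theorem 3).** Suppose that $1\ll\delta\ll\sqrt N$, and that service times have finite third moments and satisfy the hazard rate condition (3). The least queueing probability of a stable, nonpreemptive, size-oblivious policy is then asymptotic to $p^*/\delta$, where
$$p^*=\frac{\sum_i\alpha_in_i^2}{2\max_in_i}$$
and $\alpha_i$ is the fraction of class-$i$ jobs.

If $1-\rho=k^{-x}$ and $f_k\asymp k^y$, the zero-queueing region of FCFS in [2] is $2x+y<1$. We show that the region attainable without preemption is exactly $x+y<1$.

## 2 Scheduling policies review

### 2.1 Queueing probability and waiting time

Wang, Xie and Harchol-Balter [2] bound the queueing probability of FCFS for exponential service times. In our notation their bound is $O(\sqrt N/\delta)$. Hong and Wang [3] sharpen it in lighter traffic. In heavier traffic, they find the order of the mean waiting time under FCFS and under an order-optimal preemptive policy. Thus the order $1/\delta$ for $W$ is known in the exponential case, but without a vanishing queueing probability. Both papers allow the needs of different classes to grow at different rates, which our asymptotic statements do not.

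Other work treats preemptive policies with a fixed number of servers [5], or models in which some jobs occupy the entire system [6].

### 2.2 Reservation and related techniques

Reserving idle servers is classical in loss networks [7] and call centers [8]. The closest policy to ours is that of Legros [9], who uses a reservation threshold within a single class to reduce balking and the probability of delay. Markovian loss systems with slow retrials [10] also favor new arrivals, and have been analyzed in the Halfin–Whitt regime. What we add is the sharp threshold and the optimal rates, for several classes and general service times.

Several proof ideas are borrowed. Virtual jobs and comparison with always-busy servers are used by Gamarnik and Goldberg [11], and underlie the $1/(1-\rho)$ bounds of [12], [13]. Lemma 2 is an instance of the insensitivity of reversible systems [14]. The test function for Theorem 3(a) comes from two-sided control of Brownian motion [15]. Bray [16] uses a count of jobs outlasting a time window, similar to ours in Theorem 2, for overloaded loss networks.

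## 3 Framework

### 3.1 Multiserver-job queueing model

Jobs arrive at $k$ servers as a Poisson process of rate $\lambda$, and no job is present initially. Independently, each job belongs to class $i\in\{1,\dots,C\}$ with probability $\alpha_i>0$. It then needs $n_i\in\mathbb N$ servers for an independent time distributed as $D_i>0$, with law $G_i$, tail $\bar G_i$ and mean $d_i<\infty$. Put

$$\lambda_i=\alpha_i\lambda,\qquad a_i=\lambda_id_i,\qquad \rho=\frac1k\sum_in_ia_i<1,\qquad n=n_C=\max_in_i .$$

All policies in this paper are nonpreemptive and do not foresee arrivals. They may randomize and leave servers idle. A policy is *size-oblivious* if it learns about a job's service time, beyond its class, only by running it.

A job is *delayed* if it does not start on arrival. The start of a delayed job is a *release*. Let $B(t)$ count delayed arrivals up to time $t$, and let $Q(t)$ be the number of waiting jobs. For a process $\xi$, write

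$$\langle\xi\rangle=\limsup_{T\to\infty}\frac1T\int_0^T\mathbb E\,\xi(t)\,dt,\qquad \|\xi\|=\langle\xi^2\rangle^{1/2}.$$

The queueing probability and, following Little's law, the mean waiting time are

$$P=\limsup_{T\to\infty}\frac{\mathbb E B(T)}{\lambda T},\qquad W=\frac{\langle Q\rangle}{\lambda}.$$

A policy is *stable* if $\mathbb EQ(T)/T\to0$.

In the *many-server scaling*, the needs are $n_if_k$ with $f_k\in\mathbb N$ and $f_k=o(k)$. The parameters $n_i,\alpha_i,G_i$ are fixed, and $\lambda$ varies with $k$ so that $\rho<1$ and $\liminf\rho>0$. In this scaling we count servers in units of $f_k$. The capacity is then $N$, the needs are $n_i$, and

$$\delta=N-\sum_in_ia_i,\qquad \lambda\asymp N .$$

### 3.2 Partitioning the servers

Let $m\ge1$ be an integer with

$$4m\sum_in_i\le k(1-\rho). \tag{1}$$

Set $\ell_i=\lceil a_i\rceil+3m$ and $s_i=\ell_i+m-1$. Class $i$ receives a block of $s_i$ *slots*, each made of $n_i$ servers. The blocks fit because $s_i<a_i+4m$. Let $\pi_i$ be the probability law on $\{\ell_i,\dots,s_i\}$ with $\pi_i(j)\propto a_i^j/j!$.

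**Definition 1.** Reserved Splitting, $\mathrm{RS}(m)$, operates block $i$ as follows.

1. An arriving job takes a free slot if there is one, and otherwise waits.
2. If a completion would leave fewer than $\ell_i$ occupied slots, the slot is refilled at once. It receives the oldest waiting job or, if there is none, a *virtual job* with duration drawn from $G_i$. There are no other releases.
3. Initially the block holds a $\pi_i$-distributed number of virtual jobs, with independent remaining times of density $\bar G_i/d_i$.

A virtual job is a timer that keeps a slot closed. The policy is size-oblivious. Unlike Balanced Splitting, it uses the arrival rate and samples from $G_i$.

### 3.3 Pooling the reserve

To attain the exact constant, we let the classes share one reserve and direct delays to a class of largest need. In the many-server scaling, let $X_i$ be the number of class-$i$ jobs in service and $I=N-\sum_in_iX_i$ the idle capacity. For $0<\eta<1/4$, set

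$$r=2(1-2\eta)\delta,\qquad r'=\eta\delta/2,\qquad q=\sqrt\delta,\qquad \kappa=N^{3/4}\delta^{-1/2}.$$

**Definition 2.** For $\delta$ large, Pooled Reservation, $\mathrm{PR}(\eta)$, has the following rules.

1. An arriving class-$i$ job starts if and only if $X_i<a_i+2\kappa$ and $I\ge q_i$. Here $q_C=q$, and $q_i=n_i$ for $i<C$.
2. While $I>r(t)$ and some waiting job has a class $i$ with $X_i<a_i+\kappa$, the oldest such job is released.
3. In each *frame* $[j,j+1)$, the threshold $r(t)$ starts at $r$. It drops to $r'$ for the rest of the frame once $\int_j^tI\,\mathbf 1\{I\le r\}\,du$ reaches $(1-\eta)\delta$.

This policy has no virtual jobs and depends on the service laws only through their means.

### 3.4 Problem statement

**Problem 1.** For which loads can a stable policy have $P\to0$? What is the best rate, and can $W$ vanish at the same time?

## 4 Main results

### 4.1 Preliminaries

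We use four known results.

**Lemma 1.**

(i) (Kingman [17].) A random walk started at zero, with step mean $-\mu<0$ and step variance $\sigma^2$, has expected supremum at most $\sigma^2/(2\mu)$.

(ii) ([18, Theorems 2.6.7 and 2.14.1], for a class with nested subgraphs.) Let $Z_1,\dots,Z_\ell$ be i.i.d. nonnegative, nondecreasing, right-continuous processes on $[0,1]$. For an absolute constant $c$,
$$\mathbb E\sup_{u\le1}\Big|\sum_j\big(Z_j(u)-\mathbb EZ_j(u)\big)\Big|^2\le c\,\ell\,\mathbb EZ_1(1)^2 .$$

(iii) (Poincaré inequality [19, Theorem 18.7].) A square-integrable function $F$ of a Poisson process with intensity $\nu$ satisfies $\operatorname{Var}F\le\int\mathbb E(\Delta_xF)^2\,\nu(dx)$, where $\Delta_xF$ is the effect of adding a point at $x$.

(iv) (Paley–Wiener [20, Theorem 2.4.1].) Let $h\in L^1(\mathbb R_+)$ have Laplace transform $\hat h$. If $1+\hat h$ has no zero in $\{\operatorname{Re}z\ge0\}$, then $1/(1+\hat h)$ is the transform of a finite signed measure on $\mathbb R_+$.

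### 4.2 Stability and nonasymptotic bounds

**Theorem 1.** *Under (1), $\mathrm{RS}(m)$ is stable and*
$$P=\sum_i\alpha_i\pi_i(s_i)\le\frac1m .$$
*If also $m^2\le\min_ia_i$, then for an absolute constant $c_0$,*
$$W\le c_0\sum_i\frac{\alpha_i}{d_i}\,\mathbb E\Big[D_i^2\min\Big\{1,\frac{D_i}{md_i}\Big\}\Big]. \tag{2}$$

### 4.3 The zero-wait threshold

**Theorem 2.** *In the many-server scaling, suppose that $\delta\le\theta\sqrt N$. There is $c>0$, depending only on $\theta$ and the class parameters, such that for all large $k$:*

*(a) every stable policy, size-oblivious or not, has $P\ge c/(1+\delta)$;*

*(b) every size-oblivious policy has $W\ge c/\delta$.*

Apply Theorem 1 with $m=\lfloor\min\{\delta/(4\sum_in_i),\,\min_i\sqrt{a_i}\}\rfloor$, and Theorem 2 along any subsequence on which $\delta$ is bounded. With dominated convergence in (2), this gives the following.

**Corollary 1.** *In the many-server scaling, stable policies with $P\to0$ exist if and only if $\delta\to\infty$. In that case, Reserved Splitting with this $m$ simultaneously satisfies:*

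- *$P=O(\delta^{-1}+N^{-1/2})$;*
- *$W\to0$, if all $\mathbb ED_i^2$ are finite;*
- *$W=O(\delta^{-1}+N^{-1/2})$, if all $\mathbb ED_i^3$ are finite.*

*When $\delta=O(\sqrt N)$, both orders match the lower bounds of Theorem 2.*

### 4.4 Exact asymptotics beyond the Halfin–Whitt regime

We now assume that each $G_i$ has a density $g_i$, and that the hazard rate $h_i=g_i/\bar G_i$ satisfies

$$\mathbb E\,h_i(D_i)=\int h_i^2\,\bar G_i<\infty . \tag{3}$$

This holds whenever the hazard rate is bounded, for example for phase-type and lognormal laws.

**Theorem 3.** *In the many-server scaling, let $\delta\to\infty$ and $\delta=o(\sqrt N)$, and assume (3).*

*(a) Every sequence of stable size-oblivious policies has $\liminf\delta P\ge p^*$.*

*(b) If all $\mathbb ED_i^3$ are finite, then for each $\eta\in(0,1/4)$ the policy $\mathrm{PR}(\eta)$ is stable for large $k$, and*
$$\limsup\delta P\le\frac{p^*}{1-2\eta},\qquad \limsup\delta W<\infty .$$
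*Hence, letting $\eta\to0$ slowly enough gives $\delta P\to p^*$ and $W\to0$.*

## 5 Proofs of our main results

Theorem 1 rests on the reversibility of each block. Theorem 2 compares the fluctuations of new arrivals with the average spare capacity. For Theorem 3, we apply test functions to the idle capacity. The main difficulty there is that scheduling decisions affect later completion rates.

### 5.1 A single block

In this subsection and the next, fix a class and drop its index. Let $X(t)$ be the number of occupied slots. Let $S$ and $K$ count starts and completions, including those of virtual jobs.

**Lemma 2.** *For every $T$, the variable $X(T)$ has law $\pi$. The start times in $(0,T)$, reflected by $t\mapsto T-t$, have the same joint law as the completion times in $(0,T)$.*

*Proof.* Give each initial job an age, so that its start time $u$ and length $x$ have law $du\,G(dx)/d$ on $\{u\le0<u+x\}$. Its remaining time then has the required density. Since $\pi(j)\,j!/d^j\propto\lambda^j$, the unordered set of initial jobs has law proportional to $\prod\lambda\,du\,G(dx)$, on sets of size between $\ell$ and $s$.

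A *run* is a maximal chain of service intervals joined by refills in $(0,T)$. Give a run with left endpoint $u$ and lengths $x_1,\dots,x_p$ the weight $\lambda\,du\,G(dx_1)\cdots G(dx_p)$. Admitted arrivals have intensity $\lambda\mathbf 1\{X<s\}$, and every start draws an independent length from $G$. Hence the law of the set of runs is proportional to

$$\exp\Big(-\lambda\int_0^T\mathbf 1\{X(t)<s\}\,dt\Big)\prod_{\text{runs}}\text{weight}.$$

It is restricted to configurations in which every run meets $[0,T]$, $\ell\le X\le s$ on $[0,T]$, and every junction lies in $(0,T)$ at a time when $X=\ell$. Each run has its own Lebesgue coordinate, so different runs almost surely share no event time.

Reflection maps a run $(u,x_1,\dots,x_p)$ to $(T-u-\sum_lx_l,x_p,\dots,x_1)$. It preserves the weights, the exponential factor and the restrictions. It also exchanges starts with completions and $X(0)$ with $X(T)$. ∎

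Let $\Lambda_1,\dots,\Lambda_s$ be independent stationary renewal processes with interval law $G$, independent of $X(0)$. Among the first $X(0)$ of them, let $\mathcal J$ index the $\ell$ whose first points are latest.

**Lemma 3.** *There is a coupling in which $K(u)\ge\sum_{j\in\mathcal J}\Lambda_j(u)$ for all $u$.*

*Proof.* Consider $\ell$ always-busy servers that initially hold the $\ell$ longest initial jobs of the block. Give the $j$th job started in each system the same length. The completions of the always-busy servers have the law of $\sum_{j\in\mathcal J}\Lambda_j$.

Let $\sigma_j$ and $\sigma_j'$ be the $j$th start times in the block and in the comparison system. Suppose that $\sigma_l\le\sigma_l'$ for $l<j$. The first $j$ jobs completed in the comparison system are initial jobs or have index below $j$, so the block also completes them by $\sigma_j'$. The omitted initial jobs finish before $\sigma_1'$.

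Thus at time $\sigma_j'$ the block holds at most $\ell-1$ jobs that are initial or have index below $j$. Since $X\ge\ell$, we get $\sigma_j\le\sigma_j'$. By induction, $K(\sigma_j')\ge j$ for every $j$. ∎

### 5.2 Proof of Theorem 1

**Queueing probability.** An arrival is delayed exactly when it finds $X=s$. By Lemma 2, delays occur at mean rate $\lambda\pi(s)$. The law $\pi$ is decreasing on its $m$ points, so $\pi(s)\le1/m$.

**Stability.** Choose the time unit so that $d=1$ and $\lambda=a$. Let $A$ count arrivals, and put $\lambda'=a+m/2$. The queue is empty at the last virtual start before $t$, or at time zero if there is none. Therefore

$$Q(t)\le\sup_{u\le t}\big(A(u,t]-\lambda'(t-u)\big)+\sup_{u\le t}\big(\lambda'(t-u)-S(u,t]\big). \tag{4}$$

By the Pollaczek–Khinchine formula, the first term has mean at most $a/m$. By Lemmas 2 and 3, the second is stochastically at most $\sup_{u\ge0}\big(\lambda'u-\sum_{j\in\mathcal J}\Lambda_j(u)\big)$.

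Let $D_{j,1},D_{j,2},\dots$ be the intervals of $\Lambda_j$ after its first point. Then

$$\Lambda_j(u)\le2u+\Gamma_j,\qquad \Gamma_j=1+\sup_{p\ge0}\sum_{l\le p}(1-2D_{j,l}).$$

The $\Gamma_j$ are independent of $\mathcal J$, and fewer than $m$ indices $j\le\ell$ lie outside $\mathcal J$. Put $\Lambda=\sum_{j\le\ell}\Lambda_j$. Since $\lambda'+2m\le\ell-m/2$, the second term of (4) is stochastically at most

$$\Xi+\sum_{j\le\ell,\ j\notin\mathcal J}\Gamma_j,\qquad \Xi=\sup_{u\ge0}\big((\ell-m/2)u-\Lambda(u)\big).$$

This is almost surely finite by the law of large numbers, so the variables $Q(t)$ are tight. Also $Q(t)/t\le A(t)/t$, which is uniformly integrable for $t\ge1$. Stability follows.

**Waiting time.** We may assume $\mathbb ED^2<\infty$. Lemma 1(i) gives $\mathbb E\Gamma_j\le2\mathbb ED^2$, so

$$\mathbb EQ(t)\le a/m+2m\,\mathbb ED^2+\mathbb E\Xi . \tag{5}$$

Let $R_j(u)$ be the time from $u$ to the next point of $\Lambda_j$, and let $R=\sum_{j\le\ell}R_j$. List the renewal intervals of $\Lambda_1,\dots,\Lambda_\ell$ in the order in which they begin, as $D^{(1)},D^{(2)},\dots$. These are i.i.d. With $\gamma=m/(4\ell)$,

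$$\ell u=\sum_{l\le\Lambda(u)}D^{(l)}+R(0)-R(u)\le(1+\gamma)\Lambda(u)+\Gamma+R(0)-R(u),$$

where $\Gamma=\sup_{p\ge0}\sum_{l\le p}(D^{(l)}-1-\gamma)$. Lemma 1(i) gives $\mathbb E\Gamma\le2\ell\,\mathbb ED^2/m$. As $(1+\gamma)(\ell-m/2)\le\ell-m/4$,

$$\Xi\le\Gamma+\sup_{u\ge0}\big(R(0)-R(u)-mu/4\big).$$

Put $\tilde R=\sum_{j\le\ell}(R_j\wedge m)$ and $\xi_p=\sup_{p\le u\le p+1}|\tilde R(u)-\mathbb E\tilde R(0)|$. The $\xi_p$ are identically distributed. Each process $u+(R_j(u)\wedge m)$ is nondecreasing, so Lemma 1(ii) gives

$$\mathbb E\xi_0^2\le c\,\ell\,\mathbb E\big(1+(D^e\wedge m)\big)^2,$$

where $D^e$ has density $\bar G$. Using $R\ge\tilde R$, we obtain

$$\begin{aligned}\mathbb E\sup_u\big(R(0)-R(u)-mu/4\big)&\le\ell\,\mathbb E(D^e-m)^++\sum_{p\ge0}\mathbb E(\xi_p-mp/4)^+\\&\le\ell\,\mathbb E(D^e-m)^++m+3\,\mathbb E\xi_0^2/m .\end{aligned}$$

The last step uses $x\le m+x^2/m$ and $\sum_{p\ge1}(x-mp/4)^+\le2x^2/m$.

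If $m^2\le a$, then $m\le a/m$ and $\ell\le5a$. Hence (5) gives

$$\frac{\mathbb EQ(t)}a\le c\Big(\frac{\mathbb ED^2}m+\mathbb E(D^e-m)^++\frac{\mathbb E(D^e\wedge m)^2}m\Big).$$

Let $\varepsilon=\mathbb E[D^2\min(1,D/m)]$. Each of the last two terms is at most $\mathbb E[D^e\min(1,D^e/m)]\le\varepsilon$. Since $\mathbb E[D;D\ge1/2]\ge1/2$, we have $\varepsilon\ge1/(8m)$, and so $\mathbb ED^2/m\le\varepsilon+1/m\le9\varepsilon$. Restoring the time unit and summing over classes proves (2). ∎

### 5.3 Proof of Theorem 2

From here on, $k$ is large and $c$ denotes positive constants that do not depend on $k$. In the lower bounds they do not depend on the policy either.

Let $X_i^\infty(t)$ count the class-$i$ jobs that would be in service if every job started on arrival. Put $Y^\infty=\sum_in_iX_i^\infty$. Let $O_\tau(t)$ be the total need of the jobs in service at both $t$ and $t+\tau$.

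**Lemma 4.** *Under a stable policy, for each $\tau\ge0$,*
$$\frac1T\int_0^T\mathbb EO_\tau(t)\,dt\to\sum_in_i\lambda_i\,\mathbb E(D_i-\tau)^+ .$$
*In particular, the time average of $\mathbb EI$ converges to $\delta$.*

*Proof.* A job of length $D$ counts in $O_\tau$ for a time $(D-\tau)^+$. Summing over arrivals up to $T$ overestimates $\int_0^TO_\tau$ by at most the total size, need times length, of the jobs present at $T$. For any $L$, this is at most

$$nL\,(Q(T)+N)+n\sum_{\text{arrivals}\le T}(D-L)^+ .$$

Take expectations, divide by $T$, and let first $T$ and then $L$ tend to infinity. ∎

Let $\Pi_x$ be Poisson with mean $x$. For each $L$ there is $c_L>0$ with

$$\mathbb E(\Pi_x-x-L\sqrt x)^+\ge c_L\sqrt x\qquad(x\ge1/L). \tag{6}$$

Indeed, the ratio of the left side to $\sqrt x$ is positive and continuous, and has a positive limit by the central limit theorem.

**Part (a).** Let $F(t)$ be the total need of the jobs that arrive in $(t,t+\tau]$ and, if started on arrival, would still be running at $t+\tau$. It is independent of $O_\tau(t)$. Its law is that of $F=\sum_in_i\Pi_{x_i}$, with independent terms and $x_i=\lambda_i\mathbb E[D_i\wedge\tau]$.

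By the capacity constraint at time $t+\tau$, the jobs delayed in $(t,t+\tau]$ have total need at least $(O_\tau(t)+F(t)-N)^+$. By Lemma 4, $\mathbb EO_\tau$ has time average $N-\delta-\mathbb EF$. Averaging over $t$ and applying Jensen's inequality twice,

$$\tau n\lambda P\ge\mathbb E(F-\mathbb EF-\delta)^+\ge\mathbb E(\Pi_{x_1}-x_1-\delta)^+ .$$

Take $\tau=(1+\delta)^2/\lambda$. This is bounded in $k$, so concavity of $\tau\mapsto\mathbb E[D_1\wedge\tau]$ gives $x_1\ge c(1+\delta)^2$. By (6), the right side is at least $c(1+\delta)$, which proves (a).

**Part (b).** Let $H(t)=\int_0^t\big(Y^\infty-\sum_in_iX_i\big)\,du\ge0$. This is the work by which the system lags behind immediate service.

A class-$i$ job of length $D$ that waits for a time $w$ before $T$ contributes at most $n_iDw$ to $\int_0^TH$. Under a size-oblivious policy, $D$ is independent of $w$ given the class. Hence $\langle H\rangle\le c\lambda W$. On the other hand,

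$$H(t+\tau)\ge\Big(\int_t^{t+\tau}(Y^\infty-N)\,du\Big)^+ .$$

Choose $y>0$ with $\mathbb P(y\le D_1\le2y)>0$, and take $\tau=4y+N/\delta^2$. The number of class-1 jobs arriving in $[t,t+\tau/2]$ with length in $[y,2y]$ is a Poisson variable $\Pi_x$, with $x\asymp N\tau$. All these jobs leave the infinite-server system by $t+\tau$.

Given $\Pi_x$, the integral therefore has mean $y'(\Pi_x-x)-\delta\tau+o(1)$ as $t\to\infty$, for a constant $y'\ge y$. Moreover $(\delta\tau)^2=\tau(4y\delta^2+N)\le cx$. Jensen's inequality and (6) give $\langle H\rangle\ge c\sqrt x\ge cN/\delta$, which proves (b). ∎

### 5.4 Dynamics of the idle capacity

Assume the hypotheses of Theorem 3 and consider a size-oblivious policy. We repeatedly use

$$\delta\ll\sqrt N\ll\kappa\ll N/\delta,\qquad N^2/\kappa^3\ll\delta . \tag{7}$$

Define $v=\sum_i\lambda_in_i^2\asymp N$. Let $\beta$ be the upper limit, as $T\to\infty$, of $1/T$ times the expected total need of the jobs delayed by time $T$. Thus $\beta\le n\lambda P$.

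Let $V_i$ be the signed measure with mass $+1$ at each class-$i$ release and $-1$ at each delayed class-$i$ arrival. All functions and processes are zero at negative times. Releases never outnumber delays, so

$$\Big\langle\sum_in_i|f_i*V_i|\Big\rangle\le2\beta\max_i\|f_i\|_{L^1}. \tag{8}$$

**Lemma 5.** *Let $\sigma_j$ and $D^{(j)}$ be the start time and length of the $j$th class-$i$ job to start. Suppose that $\varphi\ge0$, that $f(x)=\mathbb E\varphi(x,D_i)$ is integrable, and that $\int\mathbb E\varphi(x,D_i)^2dx<\infty$. Then*
$$\Big\|\sum_{\sigma_j\le t}\varphi(t-\sigma_j,D^{(j)})-\lambda_i\int f-f*V_i(t)\Big\|=O(\sqrt N).$$

*Proof.* The length $D^{(j)}$ is independent of $\sigma_1,\dots,\sigma_j$ and of the earlier lengths. For fixed $t$, the terms $\varphi(t-\sigma_j,D^{(j)})-f(t-\sigma_j)$ are therefore martingale differences. At most $\lambda_iT$ jobs start by time $T$ in expectation, so the sum of these terms has squared seminorm at most $\lambda_i\int\mathbb E\varphi^2$.

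Next, $\sum_jf(t-\sigma_j)=f*A_i+f*V_i$, where $A_i$ is the Poisson arrival measure. The first term has variance at most $\lambda_i\int f^2$, and its mean tends to $\lambda_i\int f$. ∎

Class-$i$ completions have intensity $\mu_i(t)=\sum h_i(\text{age})$, summed over the class-$i$ jobs in service. Lemma 5 with $\varphi(x,D)=h_i(x)\mathbf 1\{D>x\}$ gives

$$\|\mu_i-\lambda_i-g_i*V_i\|=O(\sqrt N). \tag{9}$$

Put $b=\sum_in_i(\mu_i-\lambda_i)$ and $e=\sum_in_i|\mu_i-\lambda_i|$. For a Lipschitz function $\Psi$ on $[-n,\infty)$, define

$$\begin{aligned}\mathcal L\Psi={}&\sum_i\lambda_i\big[\Psi(I+n_i)+\Psi(I-n_i)-2\Psi(I)\big]\\&+\sum_i(\mu_i-\lambda_i)\big[\Psi(I+n_i)-\Psi(I)\big].\end{aligned}$$

Treat every arrival as a downward jump of $I$, and cancel the jump when the job is delayed. Over any interval between bounded stopping times, compensation gives

$$\Delta\Psi(I)=M+\int\mathcal L\Psi\,dt+\sum_{\text{delays}}\nabla\Psi-\sum_{\text{releases}}\nabla\Psi . \tag{10}$$

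Here $M$ is a martingale increment. The term $\nabla\Psi=\Psi(I)-\Psi(I-n_i)$ is evaluated just before the event, with $i$ the class of the job concerned. Simultaneous releases are taken one at a time.

### 5.5 Proof of Theorem 3(a)

A policy can make the drift $b$ fluctuate, so we need a test function for each value of the drift.

**Lemma 6.** *For each $z\in\mathbb R$ there is a $C^1$ function $w_z:\mathbb R_+\to[0,1]$, vanishing for $y\ge1-z/6$, such that*
$$-w_z'(y)-zw_z(y)=2(1-z/6-y)^+ .$$
*The functions $w_z'$ are bounded and Lipschitz, uniformly in $z$.*

*Proof.* Let $u(s)=2\int_0^s(s-x)\exp(zx)\,dx$ and $w_z(y)=u\big((1-z/6-y)^+\big)$. The equation follows from $u'-zu=2s$.

On the relevant range $zs\le3/2$, so $u''=2\exp(zs)$ is bounded. Then $u'$ is bounded too: for $z\ge-6$ we have $s\le2$, and for $z<-6$ we have $u'\le2/|z|$.

It remains to show that $u(1-z/6)\le1$ for $z<6$. This is clear for $z=0$. Otherwise $u(s)=2(\exp(zs)-1-zs)/z^2$, and the claim reads

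$$\exp(z-z^2/6)\le1+z+z^2/3 .$$

The function $\log(1+z+z^2/3)-z+z^2/6$ vanishes at zero. Its derivative is $z^3/\big(9(1+z+z^2/3)\big)$, which has the sign of $z$. Hence it is nonnegative. ∎

Fix $\tau>0$. On the window $(t,t+\tau]$, use

$$z=\frac{2\delta\,b(t)}v,\qquad \Psi(x)=2\delta\int_{(x+n)/(2\delta)}^\infty w_z(y)\,dy .$$

This function is determined at time $t$. It satisfies $-1\le\Psi'\le0$ and $0\le\Psi\le2\delta(1+|z|)$. By (10),

$$\mathbb E\int_t^{t+\tau}\mathcal L\Psi\,du\le\mathbb E[\text{need delayed in }(t,t+\tau]]+2\delta(1+\mathbb E|z|). \tag{11}$$

We have $|\Psi''|\le c/\delta$, and $\Psi''$ has Lipschitz constant at most $c/\delta^2$. At a time $u$ in the window, Taylor's formula gives

$$\mathcal L\Psi\ge v\Psi''(I(u))+b(t)\Psi'(I(u))-|b(u)-b(t)|-c\Big(\frac N{\delta^2}+\frac{e(u)}\delta\Big).$$

By Lemma 6, the first two terms add up to at least

$$\frac v\delta\Big(1-\frac z6-\frac{I(u)+n}{2\delta}\Big).$$

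Now average over $t$. By stability, completions have the same long-run rates as arrivals, so $\mathbb Ez$ has time average zero. By Lemma 4, $\mathbb EI$ has time average $\delta$. Let

$$\omega(\tau)=\max_i\sup_{0\le s\le\tau}\|g_i(\cdot+s)-g_i\|_{L^1(\mathbb R)} .$$

By (9) and the argument for (8), the average of $\mathbb E|b(u)-b(t)|$ is at most $2\omega(\tau)\beta+c\sqrt N$. Thus (11) yields

$$\beta+\frac{2\delta}\tau\Big(1+\frac{2\delta\langle e\rangle}v\Big)\ge\frac v{2\delta}-2\omega(\tau)\beta-c\Big(\sqrt N+\frac N{\delta^2}+\frac{\langle e\rangle}\delta\Big).$$

Also $\langle e\rangle\le2\beta+c\sqrt N$, by (8) and (9). Using (7), we conclude that

$$(1+2\omega(\tau)+o(1))\,\beta\ge(1-o(1))\frac v{2\delta}.$$

Translation is continuous in $L^1$, so $\omega(\tau)\to0$ as $\tau\to0$. Since $\beta\le n\lambda P$ and $v/(2n\lambda)=p^*$, part (a) follows. ∎

### 5.6 Proof of Theorem 3(b)

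Constants may now depend on $\eta$.

**Step 1: occupancies.** Call a process *moderate* if its absolute value is at most $c\kappa+\chi$ for some process $\chi\ge0$ with $\|\chi\|=O(\sqrt N)$. Sums of moderate processes are moderate. So are their convolutions with a fixed finite signed measure on $\mathbb R_+$, by Young's inequality.

Let $\xi=\sum_in_i(a_i-X_i^\infty)^+$, so that $\|\xi\|=O(\sqrt N)$. A class with no waiting job has $X_i\ge X_i^\infty$. When $I>r(t)$, every class with a waiting job has $X_i\ge a_i+\kappa$. Since $I=\delta-\sum_in_i(X_i-a_i)$,

$$I>r(t)\quad\Longrightarrow\quad I\le\delta+\xi-\kappa\mathbf 1\{Q>0\}. \tag{12}$$

In particular, $I\le2\delta+\xi$ at all times. Together with $X_j\le a_j+2\kappa+1$ for all $j$, this gives $|X_i-a_i|\le c\kappa+\xi$. Lemma 5 with $\varphi=\mathbf 1\{D>x\}$ now shows that $\bar G_i*V_i$ is moderate.

**Step 2: completion rates and residual work.** Let $f$ be absolutely continuous on $\mathbb R_+$, with $f$ and $f'$ integrable. Then

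$$(1+z)\hat f=f(0)+\hat f+\widehat{f'},\qquad (1+z)\widehat{\bar G_i}=1+\widehat{\bar G_i}-\hat g_i .$$

The second function has no zero in $\{\operatorname{Re}z\ge0\}$. Indeed, $\widehat{\bar G_i}(0)=d_i$, while for $z\ne0$ we have $\widehat{\bar G_i}=(1-\hat g_i)/z$ and $|\hat g_i|<1$. By Lemma 1(iv), $f=\nu*\bar G_i$ for a finite signed measure $\nu$ that does not depend on $k$. Hence $f*V_i$ is moderate.

Approximate each $g_i$ within $\varepsilon$ in $L^1$ by such an $f$. By (8) and (9), for every $\varepsilon>0$,

$$\langle e\rangle\le2\varepsilon\beta+c_\varepsilon\kappa . \tag{13}$$

Next, let $R(t)$ be the remaining work, need times remaining time, of the jobs in service. Apply Lemma 5 with $\varphi=(D-x)^+$, for which $\int\mathbb E\varphi^2=\mathbb ED_i^3/3$ and $f(x)=\mathbb E(D_i-x)^+$ is of the above form. With $\bar R=\sum_in_i\lambda_i\mathbb ED_i^2/2$, we get

$$|R-\bar R|\le c_1\kappa+\chi,\qquad\|\chi\|=O(\sqrt N). \tag{14}$$

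**Step 3: the order of the delay rate.** A *cap delay* is a delay of a class-$i$ job that finds $X_i\ge a_i+2\kappa$. Other delays are *ordinary*. Define $\beta_{\rm cap}$ like $\beta$, counting only cap delays.

Take a function $\Phi$ whose derivative is $0$ up to $a_i+\kappa+1$, is $1$ from $a_i+2\kappa$ on, and is linear in between. Releases do not change the bounded process $\Phi(X_i)$. If all arrivals are counted as starts, its drift is at most $2\lambda_i/\kappa+|\mu_i-\lambda_i|$. Each delay cancels a nonnegative increment, which equals one for a cap delay. Hence

$$\beta_{\rm cap}\le cN/\kappa+\langle e\rangle . \tag{15}$$

For $y\in\{r,r'\}$, let $\Psi_y'$ be $-1$ up to $q$, be $0$ from $y-n$ on, and be linear in between. Then $\Psi_y$ has oscillation $O(\delta)$, and $\mathcal L\Psi_y\le v/(y-n-q)+e$.

Apply (10) with $\Psi_y$ on the part of each frame where the threshold is $y$. Releases have $\nabla\Psi_y=0$, ordinary delays have $\nabla\Psi_y=-n_i$, and cap delays have $\nabla\Psi_y\le0$. Let $p$ be the upper limit of the expected fraction of frames in which the threshold drops. We obtain

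$$\beta\le\beta_{\rm cap}+\frac v{r-n-q}+\frac{p\,v}{r'-n-q}+\langle e\rangle+c\delta . \tag{16}$$

Combining (15), (16) and (13) with $\varepsilon=1/8$ gives $\beta=O(N/\delta)$. Since $\varepsilon$ in (13) is arbitrary, (7) and (15) then give

$$\langle e\rangle=o(N/\delta),\qquad\beta_{\rm cap}=o(N/\delta). \tag{17}$$

**Step 4: the threshold rarely drops.** Let $\Psi'(x)=-x\,(r+n-x)^+/\delta^2$. Then $\Psi'$ is bounded, and $\Psi$ has oscillation $O(\delta)$. Moreover, $\Psi$ is cubic on $[-n,r+n]$ and convex on $[r-n,\infty)$. Therefore

$$\mathcal L\Psi\ge\frac v{\delta^2}(2I-r-n)\mathbf 1\{I\le r\}-ce .$$

Apply (10) from the start of a frame until just before the threshold drops, or to the end of the frame if it does not drop. If it drops, then

$$\int(2I-r-n)\mathbf 1\{I\le r\}\,dt\ge2(1-\eta)\delta-r-n\ge\eta\delta .$$

On this interval, ordinary delays occur at $I<q$ and releases at $I>r$, so both have $|\nabla\Psi|\le cq/\delta$. Cap delays have $|\nabla\Psi|\le c$. The martingale has bounded jumps, at arrivals and completions, so the average of $\mathbb EM^2$ over frames is $O(N)$. Taking absolute values in (10) and averaging over frames gives

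$$p\,\frac{\eta v}\delta\le c\Big(\delta+\sqrt N+\langle e\rangle+\beta_{\rm cap}+\frac q\delta\beta\Big)=o(N/\delta).$$

Thus $p\to0$, and (16) gives $\beta\le(1+o(1))\,v/r$.

**Step 5: almost all delayed jobs are of class $C$.** Let $\Psi'$ be $-1$ up to $n$, be $0$ from $q-n$ on, and be linear in between. Releases have $\nabla\Psi=0$, and all delays have $\nabla\Psi\le0$. Ordinary delays of a class $i<C$ have $\nabla\Psi=-n_i$. By (10), their long-run rate is at most

$$\frac v{q-2n}\langle\mathbf 1\{I<q\}\rangle+\langle e\rangle .$$

Every class-$C$ job that finds $I<q$ is delayed, so $\lambda_C\langle\mathbf 1\{I<q\}\rangle\le\beta$. The displayed rate is therefore $o(N/\delta)$. With (17), we get $\lambda P\le\beta/n+o(N/\delta)$, and Step 4 gives $\limsup\delta P\le p^*/(1-2\eta)$.

**Step 6: waiting time and stability.** Put $\gamma=\eta\delta/4$, $I^\circ=I\mathbf 1\{I\le r(t)\}$ and $\zeta=(\delta+\xi-\kappa)^+$. By (12),

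$$I\le I^\circ+\zeta+I\mathbf 1\{Q=0\}. \tag{18}$$

Define

$$J_1(t)=\sup_{u\le t}\int_u^t(I^\circ-\delta+2\gamma),\qquad J_2(t)=\sup_{u\le t}\int_u^t(\zeta-\gamma).$$

Each is absolutely continuous, with derivative at least its integrand. By rule 3, the integral of $I^\circ$ over a frame is at most $(1-\eta)\delta+r'=\delta-2\gamma$. Hence $0\le J_1\le2\delta$.

To bound $J_2$, note that $\zeta\le\xi^4/(\kappa-\delta)^3$. For large $t$, Poisson moments and (7) give $\mathbb E\zeta(t)\le cN^2/\kappa^3\le\gamma/2$.

Condition on the jobs that have left the infinite-server system by time $t$. The jobs still in it form an independent Poisson process, which determines $\zeta(t)$. In that process, class-$i$ jobs with length in $dx$ have intensity at most $\lambda_ix\,G_i(dx)$. Adding one of length $x$ changes $\zeta(t)$ by at most $n$, and $J_2(t)$ by at most $nx$. Lemma 1(iii) and the conditional Cauchy–Schwarz inequality give

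$$|\operatorname{Cov}(J_2(t),\zeta(t))|\le n^2\Big(\sum_ia_i\Big)^{1/2}\Big(\sum_i\lambda_i\mathbb ED_i^3\Big)^{1/2}=O(N).$$

Taking expectations in $0\le J_2(T)^2/2=\int_0^TJ_2\,(\zeta-\gamma)\,dt$ now yields $\langle J_2\rangle=O(N/\delta)$.

Let $Z$ be the total remaining work in the system, and set

$$\Theta=(Z-J_1-J_2-\bar R-c_1\kappa)^+ .$$

Arrivals bring work at mean rate $N-\delta$. Between arrivals $Z'=I-N$, so by (18),

$$(Z-J_1-J_2)'\le-(N-\delta)-\gamma+I\mathbf 1\{Q=0\}.$$

An arrival with work $x$ raises $\Theta^2/2$ by at most $\Theta x+x^2/2$. Therefore

$$\gamma\langle\Theta\rangle\le\langle\Theta I\mathbf 1\{Q=0\}\rangle+\tfrac12\sum_i\lambda_in_i^2\,\mathbb ED_i^2 .$$

When $Q=0$ we have $Z=R$, so $\Theta\le\chi$ by (14). The first term on the right is thus at most $\|\chi\|\,\|I\|=O(N)$, and $\langle\Theta\rangle=O(N/\delta)$.

The work of the waiting jobs satisfies

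$$Z-R\le\Theta+J_1+J_2+2c_1\kappa+\chi ,$$

so $\langle Z-R\rangle=O(N/\delta)$. The policy is size-oblivious, so $\mathbb E(Z-R)\ge(\min_id_i)\,\mathbb EQ$. Hence $W=O(1/\delta)$.

Finally, $\mathbb EQ$ grows at rate at most $\lambda$, so $(\mathbb EQ(T))^2\le2\lambda\int_0^T\mathbb EQ=O(T)$ for fixed $k$. The policy is therefore stable. ∎

## 6 Conclusion

In the many-server scaling of [1], nonpreemptive scheduling can start almost every job on arrival exactly when the spare capacity is large compared with the need of one job. A static partition with a reserve in each block reaches this threshold for all service laws with finite means. Under the hypotheses of Theorem 3, pooling the reserve also gives the best constant.

Reservation concentrates waiting on a few jobs. When both orders in Corollary 1 are optimal, a delayed job waits $W/P=\Theta(1)$ on average. We have not determined the best constant in the Halfin–Whitt regime itself, for service laws with atoms, or for size-aware policies. In these cases Theorems 1 and 2 give the order of $P$ only.

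## References

[1] J. Anselmi and J. Doncel, "Balanced Splitting: A framework for achieving zero-wait in the multiserver-job model," arXiv:2409.18557, 2024.

[2] W. Wang, Q. Xie, and M. Harchol-Balter, "Zero queueing for multi-server jobs," *Proc. ACM Meas. Anal. Comput. Syst.*, vol. 5, 2021.

[3] Y. Hong and W. Wang, "Sharp waiting-time bounds for multiserver jobs," *Stochastic Systems*, vol. 14, 2024.

[4] S. Halfin and W. Whitt, "Heavy-traffic limits for queues with many exponential servers," *Oper. Res.*, vol. 29, 1981.

[5] I. Grosof, Z. Scully, M. Harchol-Balter, and A. Scheller-Wolf, "Optimal scheduling in the multiserver-job model under heavy traffic," *Proc. ACM Meas. Anal. Comput. Syst.*, vol. 6, 2022.

[6] Z. Wang and I. Grosof, "Pareto-optimal scheduling in the half-batch multiserver-job model," arXiv:2607.08999, 2026.

[7] F. P. Kelly, "Loss networks," *Ann. Appl. Probab.*, vol. 1, 1991.

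[8] N. Gans and Y.-P. Zhou, "A call-routing problem with service-level constraints," *Oper. Res.*, vol. 51, 2003.

[9] B. Legros, "Reservation, a tool to reduce the balking effect and the probability of delay," *Oper. Res. Lett.*, vol. 45, 2017.

[10] F. Avram, A. J. E. M. Janssen, and J. S. H. van Leeuwaarden, "Loss systems with slow retrials in the Halfin–Whitt regime," *Adv. Appl. Probab.*, vol. 45, 2013.

[11] D. Gamarnik and D. A. Goldberg, "Steady-state GI/G/n queue in the Halfin–Whitt regime," *Ann. Appl. Probab.*, vol. 23, 2013.

[12] Y. Li and D. A. Goldberg, "Simple and explicit bounds for multiserver queues with $1/(1-\rho)$ scaling," *Math. Oper. Res.*, 2025.

[13] Y. Hong, "An interpretable universal bound for multiserver queues via a leave-one-out technique," arXiv:2510.11015.

[14] S. Zachary, "A note on insensitivity in stochastic networks," *J. Appl. Probab.*, vol. 44, 2007.

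[15] J. M. Harrison and M. I. Taksar, "Instantaneous control of Brownian motion," *Math. Oper. Res.*, vol. 8, 1983.

[16] R. L. Bray, "The lookahead required to bound costs in the overloaded loss network is $\Theta(\log(N)/N)$," arXiv:2601.14538, 2026.

[17] J. F. C. Kingman, "Some inequalities for the queue GI/G/1," *Biometrika*, vol. 49, 1962.

[18] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*. Springer, 1996.

[19] G. Last and M. Penrose, *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[20] G. Gripenberg, S.-O. Londen, and O. Staffans, *Volterra Integral and Functional Equations*. Cambridge University Press, 1990.
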